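# A Sharp Two-Layer Barrier for Lyapunov-Based Graph Neural Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lyapunov-based graph neural networks (GNNs) give each agent its own weights, but pool the agent's input with those of its neighbors before any weight is applied. They are nevertheless used to learn functions of the agent's own input. This paper asks how many message-passing layers that requires, when widths and weights are unrestricted and the error is measured uniformly over all agents and a product of balls. Two layers fail on every connected graph with at least two agents: for every continuous scalar function, the error is at least half that of the best constant. An explicit family of graphs shows that the factor $1/2$ is sharp. For linear functions, a topological argument gives the factor $\Delta/(2\Delta+1)$ for the companion single-head graph attention network (GAT), where $\Delta$ is the maximum degree. Three GNN layers suffice on almost every graph and on bounded-degree graphs of arbitrarily large diameter. On almost every graph, two layers become universal when each agent has five attention heads per input coordinate.

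## I. Introduction

Adaptive controllers that contain a neural network rely on ideal weights that reproduce the unknown dynamics on a compact set. The residual of this approximation enters the ultimate bound on the tracking error. In a multi-agent system, every message-passing layer costs a round of communication, so the depth at which the residual can be made small is a basic design quantity.

Fallin, Nino, Patil, Bell, and Dixon [1] developed online update laws for GNN and GAT architectures with agent-specific weights, and the approach was continued in [2]. The observer in [1] uses such a network to approximate $(f(\kappa_1),\ldots,f(\kappa_N))$, where $\kappa_i$ is agent $i$'s estimate of the target state. This function needs no communication, and [1] concludes from the universality theorem of [3] that it can be approximated. However, the networks in [3] process a node's own feature separately, whereas those in [1] immediately mix it with the neighbors' features. Later layers must undo the mixing, and it is natural to ask how many are needed.

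Merging a node with its neighbors is known to reduce expressivity [4], [5]. The closest result is that of Geerts, Mazowiecki, and Pérez [6], who showed that graph convolutional networks [7] can fail to simulate the Weisfeiler–Leman test and that a separate self-weight repairs this. Depth bounds and error floors are also known for worst-case graphs [8], random graph models [9], and lattices [10]. Linear filters with node-specific coefficients were studied in [11]. These results leave open whether a well-chosen topology, unlimited width, and agent-specific weights can rescue a shallow network. We know of no earlier lower bound for this problem that holds on every graph.

In this work, we determine the optimal GNN error at every depth (Theorem 1). We prove that two layers fail on every connected graph with an edge, for the GNN, for the single-head GAT of [1], and for any continuous, symmetric, monotone scalar pooling rule (Theorem 2). We then show that the universal constant for the GNN is exactly $1/2$ (Theorem 3). Finally, we give two ways past the barrier: a third layer on suitable graphs (Theorem 4), or a number of heads independent of $N$ on almost every graph (Theorem 5). All results concern the existence of weights. They do not assert that an update law finds them.

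## II. Preliminaries

### A. Notation

Let $e_i$, $\mathbf 1$, $I$, and $J$ denote a standard basis vector, the vector of ones, the identity matrix, and the matrix of ones. Let $[b]\triangleq\{1,\ldots,b\}$, and let $\otimes$ denote the Kronecker product. Let $\mathbb B\subset\mathbb R^d$ be the closed Euclidean ball of radius $R>0$ about the origin. For a continuous $f:\mathbb B\to\mathbb R$, define
$$\omega_f(\rho)\triangleq\max\{|f(a)-f(b)|:a,b\in\mathbb B,\ \|a-b\|\le\rho\}.$$
The best constant approximates $f$ with uniform error $\mathcal E_0(f)\triangleq\frac12\omega_f(2R)$.

### B. Graphs

The graph $G=(V,E)$ is simple, undirected, and connected, with $N\ge2$ nodes, maximum degree $\Delta$, and adjacency matrix $A=[a_{ij}]$. Let $\bar A\triangleq A+I$. The set of nodes within distance $k$ of $i$, including $i$, is $\bar{\mathcal N}_i^k$, and $\bar{\mathcal N}_i\triangleq\bar{\mathcal N}_i^1$. A property holds for *almost every graph* if its probability tends to $1$ as $N\to\infty$ when edges are present independently with probability $1/2$.

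## III. Graph Neural Network Architectures

### A. Graph Neural Network

Agent $i$ has input $\kappa_i\in\mathbb B$, and $\phi_i^{(-1)}\triangleq[\kappa_i^\top,1]^\top$. The $k$-layer GNN of [1] is
$$\phi_i^{(\ell)}=\sigma\Big(W_i^{(\ell)\top}\sum_{m\in\bar{\mathcal N}_i}\phi_m^{(\ell-1)}\Big),\quad \ell=0,\ldots,k-1,\qquad \phi_i=W_i^{(k)\top}\phi_i^{(k-1)}.\tag{1}$$
Here $\sigma$ applies a smooth, bounded, nonconstant function entrywise and appends a $1$. The first layer at node $j$ sees only the *summary*
$$z_j\triangleq\sum_{m\in\bar{\mathcal N}_j}\kappa_m.$$

### B. Graph Attention Network

The GAT of [1] replaces the sum in (1) by a weighted average. The weights are the softmax, over $m\in\bar{\mathcal N}_i$, of a learned linear function of the concatenation of $W_i^{(\ell)\top}\phi_i^{(\ell-1)}$ and $W_i^{(\ell)\top}\phi_m^{(\ell-1)}$. Terms independent of $m$ cancel in the softmax, which is an extreme case of the static attention of [12]. The summary at node $j$ is therefore
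$$z_j=\psi_j(\kappa;v_j)\triangleq\frac{\sum_{m\in\bar{\mathcal N}_j}\exp(v_j^\top\kappa_m)\,\kappa_m}{\sum_{m\in\bar{\mathcal N}_j}\exp(v_j^\top\kappa_m)}\tag{2}$$
for some $v_j\in\mathbb R^d$. Every $v_j$ is attainable when the first $d$ rows of $W_j^{(0)}$ are linearly independent.

We also consider a multi-head first layer, which concatenates several such layers with independent weights. Its summary $z_j$ lists one vector (2) for each head.

### C. Approximation Capabilities

The *view* of node $i$ at depth $k$ is the tuple $(z_j)_{j\in\bar{\mathcal N}_i^{k-1}}$. The proofs of all lemmas are deferred to the Appendix.

**Lemma 1.** *Consider the GNN with $k\ge1$, or the GAT with $k\ge2$, any number of first-layer heads, and fixed vectors in (2). The output $\phi_i$ is a function of the view of $i$. Conversely, given a continuous function of the view at each node, one network approximates all these functions uniformly on $\mathbb B^N$ to any prescribed accuracy.*

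## IV. Problem Formulation

For a continuous $f:\mathbb B\to\mathbb R$, the objective is to determine
$$\mathcal E_k(f)\triangleq\inf\ \max_{i\in V}\ \max_{\kappa\in\mathbb B^N}|\phi_i(\kappa)-f(\kappa_i)|,$$
where the infimum is over all widths and weights in (1). The domain $\mathbb B^N$ has the form of the observer's domain $\mathcal Y_1$ in [1], and $f$ stands for one component of the target dynamics. Define
$$\gamma_{k,i}\triangleq\max\{y_i:\ y\in[-1,1]^N,\ (\bar Ay)_j=0\text{ for all }j\in\bar{\mathcal N}_i^{k-1}\},\qquad\gamma_k\triangleq\max_i\gamma_{k,i}.\tag{3}$$
This is a radius of information in the sense of optimal recovery [13], and the next proof follows the standard pattern of that theory.

**Theorem 1.** *For every $k\ge1$ and every continuous $f$,*
$$\mathcal E_k(f)=\tfrac12\,\omega_f(2R\gamma_k).\tag{4}$$
*Moreover, $\gamma_k=0$ if and only if $\bar A$ is invertible and $(\bar A^{-1})_{ij}=0$ whenever $i$ and $j$ are at distance at least $k$. If $\bar A$ is singular, then $\gamma_k=1$ for all $k$.*

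*Proof.* Fix $i$ and write $\gamma=\gamma_{k,i}$ and $\omega=\omega_f(2R\gamma)$. For the lower bound, we may assume $\gamma>0$. Let $y$ attain (3), and take $a,b\in\mathbb B$ with $\|a-b\|\le2R\gamma$. Set $\kappa_i=a$, $\kappa_i'=b$, and
$$\kappa_m=-\kappa_m'=\frac{y_m(a-b)}{2\gamma},\qquad m\ne i.$$
Both inputs lie in $\mathbb B^N$. Their difference is $y\otimes(a-b)/\gamma$, so they give node $i$ the same view. Every network therefore has error at least $|f(a)-f(b)|/2$.

Conversely, suppose $\kappa$ and $\kappa'$ give node $i$ the same view. For each unit vector $u$, the vector with entries $u^\top(\kappa_m-\kappa_m')/(2R)$ is feasible in (3). Hence $\|\kappa_i-\kappa_i'\|\le2R\gamma$. On the inputs with a given view, $f(\kappa_i)$ is thus within $\omega/2$ of a constant. By compactness, the same constant is accurate to $\omega/2+\epsilon$ for all sufficiently close views. A partition of unity combines these constants into a continuous function of the view with that accuracy. Lemma 1 yields (4).

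Next, $\gamma_{k,i}=0$ exactly when $e_i^\top$ lies in the span of the rows of $\bar A$ indexed by $\bar{\mathcal N}_i^{k-1}$. Requiring this for every $i$ gives the stated condition on $\bar A^{-1}$. If $\bar A$ is singular, a kernel vector scaled so that an entry of largest magnitude equals $1$ gives $\gamma_k=1$. ∎

In particular, $\mathcal E_k(f)=\gamma_k\mathcal E_0(f)$ for linear $f$.

## V. Two-Layer Analysis

### A. A Lower Bound on Every Graph

Suppose all agents hold the same input except agent $i$. Every node in $\bar{\mathcal N}_i$ then reports that exactly one member of its neighborhood deviates. If some other input makes *every* node in the graph issue this report, then each agent, after two layers, must conclude that it is the one who deviates. These conclusions cannot all be accurate.

For sum pooling, such an input comes from solving $\bar Aw=\mathbf 1$ (a *weighting* in the terminology of [14]). For nonlinear pooling, the following lemma produces it by a degree argument.

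**Lemma 2.** *For each $j\in V$, let $\tau_j:[-1,1]^{\bar{\mathcal N}_j}\to\mathbb R$ be continuous and symmetric in its arguments, and set $T_j(x)\triangleq\tau_j((x_m)_{m\in\bar{\mathcal N}_j})$. Suppose that $0\le\delta<1$ and that, for all $i\in V$ and $x,x'\in[-1,1]^N$,*
$$T_j(x)=T_j(x')\text{ for all }j\in\bar{\mathcal N}_i\quad\Longrightarrow\quad|x_i-x_i'|\le\delta.\tag{5}$$
*Then there exist $t\in[1-\delta,1]$ and $x^*\in[-1,1]^N$ such that*
$$T_j(x^*)=\tau_j(t,-1,\ldots,-1)\quad\text{and}\quad|x_j^*-t|\le\delta\qquad\text{for all }j\in V,\tag{6}$$
*and either $t=1$ or $\max_jx_j^*=1$.*

**Theorem 2.** *The following hold on every connected graph with $N\ge2$.*

*(a) $\gamma_2>1/2$. Consequently, $\mathcal E_2(f)\ge\frac12\mathcal E_0(f)$ for every continuous $f$.*

*(b) For every linear $f$, every two-layer single-head GAT of Section III-B satisfies*
$$\max_i\max_{\kappa\in\mathbb B^N}|\phi_i(\kappa)-f(\kappa_i)|\ge\frac{\Delta}{2\Delta+1}\,\mathcal E_0(f).$$

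*(c) Let each $\tau_j$ be continuous, symmetric, and nondecreasing in every argument, and define $T_j$ as in Lemma 2. For any continuous functions $g_i:\mathbb R^{\bar{\mathcal N}_i}\to\mathbb R$,*
$$\max_i\max_{x\in[-1,1]^N}\big|g_i\big((T_j(x))_{j\in\bar{\mathcal N}_i}\big)-x_i\big|\ge\tfrac12.$$

*Proof.* (a) By Theorem 1, we may assume that $\bar A$ is invertible. Let $w=\bar A^{-1}\mathbf 1$. For every $i$, the vector $\bar A(e_i-w)$ vanishes on $\bar{\mathcal N}_i$, so
$$\gamma_{2,i}\ge\frac{|1-w_i|}{\|e_i-w\|_\infty}\qquad\text{whenever }w\ne e_i.\tag{7}$$
Let $\mu=w_p$ and $M=w_q$ be the smallest and largest entries of $w$. If $M\le1-\mu$, then $\|e_p-w\|_\infty=1-\mu>0$, and (7) gives $\gamma_2=1$.

Suppose instead that $M>1-\mu$. Then $\mu<0$, since otherwise row $q$ of $\bar Aw=\mathbf 1$ would give $M+\mu\le1$. Both $e_p-w$ and $e_q-w$ have sup-norm at most $M$. Adding (7) for $p$ and $q$ yields
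$$2\gamma_2\ge\frac{1-\mu}{M}+\frac{M-1}{M}>1.$$
The bound on $\mathcal E_2(f)$ follows from (4) and $\omega_f(2R)\le2\omega_f(R)$.

(b) Let $f(a)=c^\top a$ with $c\ne0$, so that $\mathcal E_0(f)=R\|c\|$. Write the error as $\epsilon R\|c\|$, where we may assume $\epsilon<1/2$. Fix a node $j$ of degree $\Delta$, and choose $u=\pm c/\|c\|$ with $v_j^\top u\le0$.

Restrict the inputs to $\kappa_m=Rx_mu$ with $x\in[-1,1]^N$. By (2), each summary is $z_l=R\,T_l(x)u$, where $T_l$ is a continuous, symmetric, weighted average of $(x_m)_{m\in\bar{\mathcal N}_l}$. Equal views give equal outputs, so (5) holds with $\delta=2\epsilon$.

Take $t$ and $x^*$ from Lemma 2. Since $v_j^\top u\le0$, the softmax weight of the entry $t$ in $\tau_j(t,-1,\ldots,-1)$ is at most $1/(\Delta+1)$. Hence (6) gives
$$t-\delta\le\min_mx_m^*\le T_j(x^*)\le-1+\frac{t+1}{\Delta+1}.$$
Since $t\ge1-\delta$, it follows that $\delta\ge(2-\delta)\Delta/(\Delta+1)$. This is equivalent to $\epsilon\ge\Delta/(2\Delta+1)$.

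(c) Suppose the error is less than $1/2$. Add to each $\tau_j$ a small positive multiple of the sum of its arguments. By uniform continuity, the error stays below $1/2$, and each $\tau_j$ is now strictly increasing. Condition (5) holds with some $\delta<1$.

Fix a node $j$. Symmetry and monotonicity give $\tau_j(1,-1,\ldots,-1)\le\tau_j(-1,1,\ldots,1)$. If necessary, replace every $\tau_l(x)$ by $-\tau_l(-x)$, which preserves (5) and monotonicity. We may then assume
$$\tau_j(1,-1,\ldots,-1)\le\tau_j(0,\ldots,0).\tag{8}$$

Take $t$ and $x^*$ from Lemma 2. If $t=1$, then every entry of $x^*$ is positive, so $T_j(x^*)>\tau_j(0,\ldots,0)$. This contradicts (6) and (8). Otherwise $x_m^*=1$ for some $m$, and every entry of $x^*$ is at least $t-\delta>-1$. Since $m$ has a neighbor, $T_m(x^*)>\tau_m(t,-1,\ldots,-1)$, which contradicts (6). ∎

Part (c) covers sums, means, maxima, minima, and medians, even when different agents use different rules. Part (b) needs its own argument because (2) need not be monotone.

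### B. Sharpness

The proof of Theorem 2(a) tests only one vector at each node, so its constant might be expected to be loose. The next construction shows that it cannot be improved. It uses a regular graph whose inverse adjacency matrix has a large diagonal.

**Lemma 3.** *For every $r\ge1$, there is a regular graph $H$ of degree $s=4^r$ on $h=13^r$ nodes whose adjacency matrix $S$ is invertible and, with $\nu\triangleq(5/4)^r$, satisfies*
$$(S^{-1})_{uu}=\nu,\qquad(S^{-1})_{uu'}=\frac1s,\qquad(S^{-2})_{uu'}=\frac\nu s$$
*for every node $u$ and every neighbor $u'$ of $u$.*

**Theorem 3.** *For every even $K\ge2$, there is a connected graph with*
$$\gamma_2=\frac12+\frac1K.$$
*Hence the infimum of $\gamma_2$ over connected graphs with $N\ge2$ is exactly $1/2$, and it is not attained.*

*Proof.* We construct the complement of $G$. Choose an even $r$ with $\nu\ge2(K+1)$, and set
$$b=(K+1)s+1,\qquad n=hb,\qquad n_O=(K-1)n+s-K/2.$$
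Since $r$ is even, $s\equiv1,3$, or $9\pmod{13}$, so $h$ and $s+1$ are coprime. Also $n_O\ge n>sh$. Thus $n_O$ is a nonnegative integer combination of $h$ and $s+1$.

There is therefore an $s$-regular graph on a set $O$ of $n_O$ nodes that is a disjoint union of copies of $H$ and complete graphs on $s+1$ nodes. Its adjacency matrix $B_O$ is invertible, and $B_O^{-1}$ equals $1/s$ on every edge. This follows from Lemma 3 and, for the complete graphs, from $(J-I)^{-1}=J/s-I$.

Let $P$ and $Z$ be two copies of $V(H)\times[b]$. On $V=P\sqcup Z\sqcup O$, define
$$B=\begin{bmatrix}0&S\otimes I&0\\S\otimes I&I\otimes(J-I)&0\\0&0&B_O\end{bmatrix}.$$
Block multiplication verifies that
$$B^{-1}=\begin{bmatrix}-S^{-2}\otimes(J-I)&S^{-1}\otimes I&0\\S^{-1}\otimes I&0&0\\0&0&B_O^{-1}\end{bmatrix}.\tag{9}$$
Let $G$ be the complement of the graph with adjacency matrix $B$, so that $\bar A=J-B$. As the complement of a disconnected graph, $G$ is connected.

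Let $w$ equal $2$ on $P$ and $-2/K$ on $Z\cup O$. The choices of $b$ and $n_O$ give
$$Bw=-\frac{2s}K\mathbf 1,\qquad\mathbf 1^\top w=1-\frac{2s}K,\qquad\text{and hence}\qquad\bar Aw=\mathbf 1.$$
Applying (7) at a node of $Z$ gives $\gamma_2\ge1/2+1/K$.

For the reverse inequality, fix $i$ and let $y$ be feasible in (3) with $k=2$. The vector $t=\bar Ay$ is supported on the $B$-neighbors of $i$. Define
$$\pi=\frac1s\sum_{m\in P}t_m,\qquad\pi'=\frac1s\sum_{m\in Z\cup O}t_m,\qquad\lambda=\pi'-K\pi.$$
Then $\mathbf 1^\top y=w^\top t=-2s\lambda/K$, so $By=(\mathbf 1^\top y)\mathbf 1-t=\lambda Bw-t$. Therefore
$$y=\lambda w-B^{-1}t.\tag{10}$$
We evaluate (10) using (9) and Lemma 3.

*Case 1: $i\in O$.* Here $t$ is supported in $O$, and $(B^{-1}t)_i=\pi'=\lambda$. On $P$ we have $y=2\lambda$, so $|\lambda|\le1/2$. Hence $|y_i|=(1+2/K)|\lambda|\le1/2+1/K$.

*Case 2: $i=(u,\beta)\in P$.* Here $t$ is supported on the nodes $(u',\beta)\in Z$ with $u'$ adjacent to $u$ in $H$. Again $(B^{-1}t)_i=\pi'=\lambda$, so $y_i=\lambda$. At a node of $P$ whose second coordinate differs from $\beta$, we have $y=2\lambda$. Hence $|y_i|\le1/2$.

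*Case 3: $i=(u,\beta)\in Z$.* Here $t$ is supported on the nodes $(u',\beta)\in P$ with $u'$ adjacent to $u$ in $H$, and on the nodes $(u,\beta')\in Z$ with $\beta'\ne\beta$. Using subscripts for restrictions to $P$ and $Z$,
$$y_i=-\frac{2\lambda}K-\pi,\qquad y_P(u,\beta)=2\lambda,\qquad y_P(u,\beta')=2\lambda+\nu\pi-\nu\,t_Z(u,\beta').$$
Let $\bar y\in[-1,1]$ be the average of $y_P(u,\beta')$ over the $(K+1)s$ values $\beta'\ne\beta$. Since $\pi'=\lambda+K\pi$,
$$\bar y=2\lambda+\nu\pi-\frac{\nu\pi'}{K+1}=2\lambda+\frac{\nu}{K+1}(\pi-\lambda).$$
With $\vartheta=2(K+1)/\nu\in(0,1]$, this reads $\pi=(1-\vartheta)\lambda+\vartheta\bar y/2$. Since $|\lambda|\le1/2$, we obtain $|\pi|\le1/2$. Hence $|y_i|\le1/2+1/K$. ∎

**Remark 1.** With every $v_j=0$, the GAT has the same views as the GNN up to scaling. The graphs above have $\Delta\to\infty$ as $K\to\infty$, because $P$ is a clique. By Lemma 1 and Theorem 2(b), the optimal two-layer single-head GAT error for a linear $f$ also tends to $\frac12\mathcal E_0(f)$ on this family.

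## VI. Topology and Architecture Synthesis

### A. Three Layers

Theorem 2 shows that the GNN needs at least three layers to approximate a nonconstant $f$ arbitrarily well. This minimum is attained by typical graphs and also by sparse graphs of any size.

**Theorem 4.** *(a) Almost every graph has $\gamma_3=0$.*

*(b) Let $G_0$ be any connected graph, with maximum degree $\Delta_0$. There is a fixed six-node graph $F$ with the following property. Replace every node of $G_0$ by a copy of $F$, and completely join the copies of adjacent nodes. The resulting graph has $\gamma_3=0$, maximum degree $6\Delta_0+4$, and diameter at least that of $G_0$.*

*In both cases, $\mathcal E_3(f)=0$ for every continuous $f$.*

*Proof.* (a) Almost every graph has diameter $2$. By [15, Theorem 6.5], a random symmetric matrix with independent entries on and above the diagonal is nonsingular with probability tending to $1$, provided no off-diagonal entry has an atom of mass exceeding a fixed $\rho<1$. There is no further condition on the diagonal, so this applies to $\bar A$. Theorem 1 gives $\gamma_3=0$.

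(b) Let $F$ be the Hajós graph, whose adjacency matrix with self-loops is, in $3\times3$ blocks,
$$D=\begin{bmatrix}J&J-I\\J-I&I\end{bmatrix}.$$
This graph has diameter $2$ and maximum degree $4$. On blockwise constant vectors, $D$ acts as $\left[\begin{smallmatrix}3&2\\2&1\end{smallmatrix}\right]$. On vectors with zero block sums, it acts as $\left[\begin{smallmatrix}0&-1\\-1&1\end{smallmatrix}\right]$. Hence $D$ is invertible.

The vector $w_0=(1,1,1,-1,-1,-1)^\top$ satisfies $Dw_0=\mathbf 1$ and $\mathbf 1^\top w_0=0$. Thus $JD^{-1}=\mathbf 1w_0^\top=Dw_0w_0^\top$ and $Jw_0=0$. If $A_0$ is the adjacency matrix of $G_0$, then $\bar A=I\otimes D+A_0\otimes J$, and multiplication verifies that
$$\bar A^{-1}=I\otimes D^{-1}-A_0\otimes w_0w_0^\top.$$
This matrix is supported on pairs at distance at most $2$, so Theorem 1 applies. The degree and diameter claims follow from the construction. ∎

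### B. Two Layers with Several Heads

A continuous encoding that distinguishes all multisets of $m$ reals needs at least $m$ outputs, as shown in [16] using the Borsuk–Ulam theorem. Encoding each neighborhood of a typical graph would therefore take about $N/2$ heads. The next result uses only five per coordinate, because overlapping neighborhoods can share the work. The dimension count in its proof follows the idea of the finite witness theorem [17].

**Lemma 4.** *There is $\eta\in(0,0.01]$ such that almost every graph has the following property. For every $i\in V$ and every nonzero $y\in\{0,\pm1\}^N$, the number of $j\in\bar{\mathcal N}_i$ with $(\bar Ay)_j\ne0$ is at least $0.22N$. It is at least $0.45N$ if $y$ has more than $\eta N$ nonzero entries.*

**Theorem 5.** *On almost every graph, two-layer GATs with $5d$ agent-specific first-layer heads and unrestricted width are dense, in the uniform norm, in the continuous maps $\mathbb B^N\to\mathbb R^N$.*

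*Proof.* Fix a graph with the property in Lemma 4, and first let $d=1$. We show that, for Lebesgue-almost every choice of attention parameters $(v_{j,a})_{j\in V,a\in[5]}$, the view of every node is injective on $\mathbb R^N$.

Fix $i$ and inputs $x\ne x'$. Let $U=\{m:x_m\ne x_m'\}$. Let $Q$ be the set of $j\in\bar{\mathcal N}_i$ for which $x$ and $x'$ give different multisets on $\bar{\mathcal N}_j$. We claim that
$$5|Q|>N+|U|.\tag{11}$$
For a subset $\Theta$ of the values occurring in $x$ and $x'$, with indicator $\chi_\Theta$, let $y_m=\chi_\Theta(x_m)-\chi_\Theta(x_m')$. A uniformly random $\Theta$ gives $|U|/2$ nonzero entries on average, so some $\Theta$ gives at least that many. Every $j\in\bar{\mathcal N}_i$ with $(\bar Ay)_j\ne0$ lies in $Q$. If $|U|\le2\eta N$, Lemma 4 gives $5|Q|\ge1.1N>N+|U|$. Otherwise it gives $5|Q|\ge2.25N>N+|U|$. This proves (11).

Now fix any sets $U$ and $Q$ satisfying (11). Let $\mathcal W$ consist of the pairs $p=(x,x')$ that agree outside $U$ and give different multisets on $\bar{\mathcal N}_j$ for every $j\in Q$. This is an open subset of a linear space of dimension $N+|U|$. For $j\in Q$, define the real-analytic function
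$$F_j(p,v)=\psi_j(x;v)-\psi_j(x';v)=\frac{\partial}{\partial v}\log\frac{\sum_{m\in\bar{\mathcal N}_j}e^{vx_m}}{\sum_{m\in\bar{\mathcal N}_j}e^{vx_m'}}.$$
For $p\in\mathcal W$, the function $F_j(p,\cdot)$ is not identically zero. Otherwise the two sums, which agree at $v=0$, would agree for all $v$. Linear independence of exponentials would then make the multisets equal.

Every zero of $F_j(p,\cdot)$ is thus a simple zero of $\partial_v^\ell F_j(p,\cdot)$ for some $\ell\ge0$. By the implicit function theorem, the zero set of $F_j$ in $\mathcal W\times\mathbb R$ is covered by countably many graphs $v=\varphi(p)$ of smooth functions on open subsets of $\mathcal W$.

Consider the tuples $(v_{j,a})_{j\in Q,a\in[5]}$ for which some $p\in\mathcal W$ solves all the equations $F_j(p,v_{j,a})=0$. They lie in a countable union of smooth images of open subsets of $\mathbb R^{N+|U|}$. By (11), this union has measure zero in $\mathbb R^{5|Q|}$. There are finitely many pairs $(U,Q)$, so almost every choice of parameters makes every view injective.

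For general $d$, use five heads for each coordinate, with attention vectors along that coordinate axis. Every view is then continuous and injective on the compact set $\mathbb B^N$. Each continuous function of $\kappa$ is therefore a continuous function of the view, and Lemma 1 completes the proof. ∎

## VII. Results for the Simulated Topologies

The simulations in [1] use two-layer networks on six agents connected as a path, a star, a tree, a complete graph, and a ring.

**Corollary 1.** *On each of these graphs, every two-layer GNN or GAT of Section III, with any number of heads, has uniform error at least $\mathcal E_0(f)$ at some agent, for every continuous $f$. On the complete graph and the six-node ring, this holds at every depth.*

*Proof.* Let $a$ and $b$ maximize and minimize $f$. Trees and complete graphs contain nodes $i\ne j$ with $\bar{\mathcal N}_i\subseteq\bar{\mathcal N}_j$. For every $l\in\bar{\mathcal N}_i$, the set $\bar{\mathcal N}_l$ contains both $i$ and $j$. Exchanging $\kappa_i=a$ with $\kappa_j=b$ thus preserves the two-layer view of $i$. On a complete graph, it preserves every summary. On the ring, the inputs $(a,b,b,a,b,b)$ and $(b,a,b,b,a,b)$ give identical summaries at every node. ∎

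**Remark 2.** For nonconstant target dynamics, the residual $\bar\varepsilon_1$ in [1, Remark 1] therefore cannot be prescribed arbitrarily on the complete graph or this ring, or by a two-layer GNN on any graph. This does not contradict the stability bound in [1], which is expressed in terms of $\bar\varepsilon_1$. It is also consistent with the reported simulations, because a neighborhood average is close to the agent's own input when the estimates nearly agree. The lower bounds do not apply to the masked inputs actually supplied to the controller network of [1], or to architectures with a separate weight for the agent's own input.

## VIII. Conclusion

A GNN of the form (1) needs at least three layers for every agent to approximate a nonconstant function of its own input arbitrarily well. With two layers, no connected topology reduces the uniform error below half that of a constant, and this factor is sharp. Three layers suffice on almost every graph and on an explicit bounded-degree family. For two-layer attention with scalar inputs, one head fails on every connected graph with an edge, while five heads are universal on almost every graph. It remains open whether fewer heads suffice, and whether $\Delta/(2\Delta+1)$ in Theorem 2(b) can be replaced by $1/2$. The approximation results give no bound on the size of the weights, which would be needed to choose the projection radius of an adaptive law.

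## Appendix

*Proof of Lemma 1.* The first claim follows by induction on the layers. For the converse, first replace $\sigma$ by the identity in layers $0,\ldots,k-2$. Give these layers one block of coordinates for each node. In layer $0$, node $j$ writes $z_j$ in block $j$ and zero elsewhere.

Suppose that, after layer $\ell$, each node $m$ holds $z_j$ in block $j$ for $j\in\bar{\mathcal N}_m^\ell$, and zero in the other blocks. The sum over $\bar{\mathcal N}_i$ then holds a fixed positive integer multiple of $z_j$ in block $j$ for $j\in\bar{\mathcal N}_i^{\ell+1}$, and zero elsewhere. Node $i$ removes these multiples with its own weight matrix. By induction, the aggregated input to layer $k-1$ determines the view linearly. For $k=1$, this is immediate.

Layer $k-1$ and the output layer form a network with one hidden layer and biases. Such networks, with a continuous nonpolynomial activation, are dense in the continuous functions on any compact subset of a Euclidean space [18]. The bounded, nonconstant $\sigma$ is not a polynomial, so this gives the required approximation. Zero padding makes the widths equal across nodes.

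To restore $\sigma$, choose $\xi$ with $\sigma'(\xi)\ne0$. As $\epsilon\to0$,
$$\frac{\sigma(\xi+\epsilon u)-\sigma(\xi)}{\epsilon\sigma'(\xi)}\to u$$
uniformly on bounded sets. The inner affine map is absorbed into the current layer and the outer one into the next. The outputs therefore converge uniformly.

For the GAT, give each first-layer head its own set of blocks. The input weights of each head have rank $d$, so its prescribed attention vector is attainable. Set all later attention weights to zero. These layers then compute means, which each node rescales to sums. ∎

*Proof of Lemma 2.* Let $\Omega=(-1,1)^N$ and $T=(T_j)_{j\in V}$. We use three properties of the Brouwer degree [19]:

- It is invariant under homotopies that avoid the target value on $\partial\Omega$.
- A nonzero degree implies that the target value has a preimage.
- A continuous odd map with no zero on $\partial\Omega$ has odd degree at $0$ (Borsuk's theorem).

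For $x\in\partial\Omega$ and $\lambda\in[0,1]$, we have $\|x+\lambda x\|_\infty\ge1>\delta$. By (5), $T(x)-T(-\lambda x)\ne0$. This is a homotopy from $T-T(0)$ to an odd map, so $\deg(T,\Omega,T(0))$ is odd.

For $c,t\in[-1,1]$, define $\zeta(c,t)\in\mathbb R^N$ by $\zeta_j(c,t)=\tau_j(t,c,\ldots,c)$. Let $x^{(i)}$ equal $t$ at $i$ and $c$ elsewhere. If $j\in\bar{\mathcal N}_i$, then $i\in\bar{\mathcal N}_j$, so symmetry gives $T_j(x^{(i)})=\zeta_j(c,t)$. Applying (5) with $x'=x^{(i)}$ for each $i$ shows that, for $x\in[-1,1]^N$,
$$T(x)=\zeta(c,t)\quad\Longrightarrow\quad\|x-t\mathbf 1\|_\infty\le\delta.\tag{12}$$

Starting from $\zeta(0,0)=T(0)$, decrease $c$ to $-1$ while keeping $t=0$. By (12), this path avoids $T(\partial\Omega)$. Hence the degree at $\zeta(-1,0)$ is odd.

Now consider $\zeta(-1,t)$ for $t\in[0,1]$. Suppose it has a preimage $x^*\in\partial\Omega$ for some $t$. By (12), every entry of $x^*$ exceeds $-1$. Some entry must therefore equal $1$, and (12) gives $t\ge1-\delta$, as required. If there is no such $t$, then the degree at $\zeta(-1,1)$ is odd. This point has a preimage $x^*$, and (12) gives (6) with $t=1$. ∎

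*Proof of Lemma 3.* Let $S_0$ be the adjacency matrix of the graph on $\mathbb Z_{13}$ in which nodes are adjacent when their difference is $\pm1$ or $\pm5$. Translations and multiplication by $5$ generate a group of automorphisms that is transitive on ordered edges. Define
$$g(0)=\tfrac54,\qquad g=\tfrac14\text{ on }\{\pm1,\pm5,\pm2,\pm3\},\qquad g=-\tfrac34\text{ on }\{\pm4,\pm6\}.$$
The function $g$ is invariant under multiplication by $5$, whose orbits have representatives $0,1,2,4$. The sums of $4g$ over the neighbors of these representatives are, respectively,
$$1+1+1+1,\qquad5+1-3-3,\qquad1+1-3+1,\qquad1+1-3+1.$$
Hence $S_0g=e_0$. By translation, $S_0$ is invertible and $S_0^{-1}$ has diagonal $5/4$.

Let $S=S_0^{\otimes r}$. This is the adjacency matrix of a simple $4^r$-regular graph on $13^r$ nodes, and $S^{-1}$ has diagonal $\nu$. Coordinatewise automorphisms act transitively on its ordered edges and commute with $S$. Thus $S^{-1}$ and $S^{-2}$ are each constant on the edges. The identities $(SS^{-1})_{uu}=1$ and $(SS^{-2})_{uu}=\nu$ show that the constants are $1/s$ and $\nu/s$. ∎

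*Proof of Lemma 4.* First fix $i$ and a nonzero $y$ whose support $Y$ has at most $\eta N$ elements. For large $N$, at least $0.98N$ nodes $j$ lie outside $Y\cup\{i\}$. For these nodes, the events
$$\{a_{ij}=1\text{ and }(\bar Ay)_j\ne0\}$$
depend on disjoint sets of edges, so they are independent.

Each event has probability at least $1/4$. If $Y=\{i\}$, the probability is $1/2$. Otherwise, choose $m\in Y\setminus\{i\}$. Given $a_{ij}=1$ and all edges except $jm$, at most one value of $a_{jm}$ makes $(\bar Ay)_j$ zero.

By Hoeffding's inequality, fewer than $0.22N$ of these events occur with probability at most $e^{-N/800}$. There are at most $N(2e/\eta)^{\eta N}$ pairs $(i,y)$. For a sufficiently small fixed $\eta$, the union bound tends to zero.

Next fix $y$ with $|Y|>\eta N$ and a set $Q$ of $q=\lfloor\eta N/2\rfloor$ nodes. Condition on the edges inside $Q$. The variables $(\bar Ay)_j$, $j\in Q$, are then independent. Each is a shifted binomial variable with $|Y\setminus Q|\ge\eta N/2$ fair trials, so it vanishes with probability at most $(\eta N/2)^{-1/2}$. The probability that all of them vanish for some pair $(y,Q)$ is at most
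$$6^N(\eta N/2)^{-q/2}\to0.$$
Thus, on almost every graph, $\bar Ay$ has fewer than $0.005N$ zero entries for every such $y$. By Hoeffding's inequality and a union bound, almost every graph also has $|\bar{\mathcal N}_i|\ge0.49N$ for all $i$. The bound $0.45N$ follows. ∎
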